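# A Central Limit Theorem for the Planar K-Median Problem with K Proportional to n

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least total distance at which $n$ random points of the unit square can be served by $K$ of their number. The points are independent with a common bounded density, and $K/n\to\alpha\in(0,1)$. We prove that the optimal cost, minus its mean, converges to a nondegenerate normal law. We also prove that the error of Papadimitriou's partition heuristic has variance tending to 0, so this polynomial expected-time heuristic reproduces the fluctuation of an NP-hard optimum. Along the way we show that the value of one more median is asymptotically deterministic, and that the limiting cost is a continuously differentiable, strictly convex function of $\alpha$. Suitably normalized, the limit theorems also hold for planar $K$-means.

KEY WORDS: Location problems, K-median problem, K-means, central limit theorem, probabilistic analysis of algorithms.

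## 1. Introduction

In the $K$-median problem we select $K$ of $n$ given points in the plane as medians, and every point pays its distance to the nearest median. Let $C_K$ be the least possible total payment. This paper is about the distribution of $C_K$ when the points are drawn independently from a bounded density on the unit square and $K/n\to\alpha\in(0,1)$.

Papadimitriou [Pa] proved that the problem is NP-complete, even when $K$ is a fixed fraction of $n$. For uniformly random points he gave a partition heuristic whose error is $O(\sqrt{n/\log n})$, against an optimum of order $\sqrt n$. Hochbaum and Steele [HS] proved that $C_K/\sqrt n$ converges to a constant $\beta(\alpha)$; see [MY] for extensions. Rhee and Talagrand [RT] proved a concentration inequality. Approximation schemes have since been found for arbitrary inputs [ARR].

These results do not resolve the scale on which two random instances differ, which is of order 1. They give no limit law, and the known approximation schemes take superpolynomial time at that accuracy.

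Limit laws for Euclidean optimization problems are a long-standing question [St], [Yu]. They are known for clustering with fixed $K$ [Po], for the minimum spanning tree [Al], [KL], and for "stabilizing" functionals, in which the effect of inserting a point is determined nearby [PY]. Recent work includes concentration bounds for Euclidean problems [DMT] and a central limit theorem for the non-geometric assignment problem [Mo]. For the $K$-median problem there are two obstacles. Stabilization is not known, and the budget of $K$ medians couples all parts of the square. We show that nevertheless
$$C_K-\mathbb E C_K\ \Longrightarrow\ \mathcal N(0,\sigma^2),\qquad 0<\sigma^2<\infty .$$

In Section 2 we prove a variance inequality that takes the place of stabilization. Roughly, if the contents of every box can affect a quantity only in proportion to the perimeter of the box, then its variance is of smaller order than the area. The comparison of perimeter with Gaussian fluctuation in two dimensions is due to Imry and Ma [IM], and was made rigorous for disordered spin systems by Aizenman and Wehr [AW]. Chatterjee gave a multiscale version [Ch1] and a central limit theorem [Ch2] for the random field Ising model. That model is monotone, and our problem is not.

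In Section 3 we replace the budget by a fee for each median, a familiar relaxation [JV], and prove that the limiting cost is differentiable in the fee. In Section 4 we return to the budget. We show that $\beta$ is continuously differentiable and strictly convex, and that $\sqrt n\,(C_K-C_{K+1})\to-\beta'(\alpha)$ in probability. Seen from a small region, therefore, the budget acts as a deterministic fee.

In Section 5 we prove the central limit theorem. We also show that the error of the partition heuristic is deterministic up to $o(1)$. In particular, with probability tending to 1, the heuristic tells which of two independent instances has the smaller optimum. Section 6 lists what remains open.

The limit theorems are proved for every power $z\ge1$ of the distance, with medians either restricted to the given points or free. The free version with $z=2$ is $K$-means.

## 2. A Variance Inequality

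Call a function $H$ of finite point sets *$b$-Lipschitz* if inserting one point changes it by at most $b$. If $\Pi$ is a Poisson process with $\mathbb E|\Pi|=\mu$, then
$$\mathbb E\,|H(\Pi)-\mathbb EH(\Pi)|^4=O\big(b^4(1+\mu)^2\big).\tag{1}$$
Indeed, given $|\Pi|=k$, the bounded differences inequality [Mc] makes the fourth central moment $O(b^4k^2)$, and the conditional mean is a $b$-Lipschitz function of $k$.

Fix an integer $m\ge2$, and put $J=2^{m^2}$ and $\ell_m=m^J$. For $0\le j\le J$, a *box of level $j$* is a half-open square of the grid $m^j\mathbb Z^2$. A box of level $j\ge1$ consists of $m^2$ boxes of level $j-1$, its *children*. Let $W$ be a finite union of boxes of level $J$, with area $|W|$.

Let $\Pi,\Pi'$ be independent Poisson processes on $W$ with the same intensity function. For a box $B$ of positive level, a *$B$-hybrid* is a set that agrees with $\Pi$ outside $B$, and with either $\Pi$ or $\Pi'$ on each child of $B$. There are $J$ hybrids, each distributed as $\Pi$. Let $\operatorname{osc}_B H$ be the difference between the largest and smallest values of $H$ on them.

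**Theorem 1** Suppose that the intensity is at most $M$ and that $H$ is $b$-Lipschitz. Suppose also that, for $1\le j\le J$, the average of $\mathbb E\operatorname{osc}_BH$ over the boxes $B\subseteq W$ of level $j$ is at most $Am^j$. Then
$$\operatorname{Var}H(\Pi)\le c\,m^{-2/3}|W|,$$
where $c$ depends only on $A,b,M$.

**Proof** We first find a level at which $H$ is nearly additive over the children of a box. We then use the fact that the oscillations of additive terms add up.

Take the orthogonal (Hoeffding) decomposition $H=\sum_SH_S$, where $S$ ranges over sets of boxes of level 0 [ES]. Let $n_j(S)$ be the number of boxes of level $j$ that meet $S$, and put
$$V_j=\sum_S n_j(S)\,\mathbb EH_S^2=\sum_{B\text{ of level }j}\mathbb E\operatorname{Var}(H\mid \Pi\setminus B).$$
Then $\operatorname{Var}H\le V_J\le\dots\le V_0$, and $V_0=O(|W|)$ by (1). So for some $j\ge1$ we have $V_{j-1}-V_j=O(|W|/J)$. Fix this $j$ and put $s=m^j$.

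For a box $B$ of level $j$ and a child $e$ of $B$, define $g_e$ and $R_B$ by
$$g_e=\mathbb E[H\mid\Pi\setminus B,\ \Pi\cap e]-\mathbb E[H\mid\Pi\setminus B],$$
$$H=\mathbb E[H\mid\Pi\setminus B]+\sum_{e\subset B}g_e+R_B .\tag{2}$$
Thus $g_e$ collects the terms $H_S$ for which $S$ meets $e$ and no other child of $B$. The remainder $R_B$ collects those for which $S$ meets at least two children. Consequently
$$V_j=\sum_e\mathbb Eg_e^2+\sum_B\mathbb ER_B^2,\qquad \sum_B\mathbb ER_B^2\le V_{j-1}-V_j=O(|W|/J).\tag{3}$$

Let $\Delta_e$ be the change in $g_e$ when $\Pi\cap e$ is replaced by $\Pi'\cap e$. Since $g_e$ has conditional mean zero given $\Pi\setminus B$, we have $\mathbb E\Delta_e^2=2\,\mathbb Eg_e^2$.

The oscillation of $\sum_{e\subset B}g_e$ over the hybrids is exactly $\sum_{e\subset B}|\Delta_e|$. By (2), this is at most $\operatorname{osc}_BH+2\max|R_B|$, the maximum being over the $J$ hybrids. The expectation of that maximum is at most $(J\,\mathbb ER_B^2)^{1/2}$. We sum over the $|W|/s^2$ boxes $B$, and use the hypothesis, (3) and the Cauchy–Schwarz inequality, to get
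$$\sum_e\mathbb E|\Delta_e|=O(|W|/s).$$

On the other hand, $g_e$ is a $b$-Lipschitz function of $\Pi\cap e$. So (1) gives $\mathbb E\Delta_e^4=O((s/m)^4)$, and
$$\sum_e\mathbb E\Delta_e^4=O(|W|s^2/m^2).$$
By Hölder's inequality,
$$\sum_e\mathbb E\Delta_e^2\le\Big(\sum_e\mathbb E|\Delta_e|\Big)^{2/3}\Big(\sum_e\mathbb E\Delta_e^4\Big)^{1/3}=O(m^{-2/3}|W|).$$
With (3) this bounds $V_j$, and hence $\operatorname{Var}H$. $\square$

## 3. Medians for a Fee

Fix $z\ge1$. The cost of a nonempty finite set $A$, called a *cluster*, is
$$\operatorname{cost}(A)=\min_y\sum_{x\in A}|x-y|^z .$$
Here $y$ ranges over $A$ in the *restricted* version and over the plane in the *free* version. We fix one version throughout. The *median* of $A$ is a minimizer, chosen in the convex hull of $A$.

For a partition $\pi$ of a point set $P$, let $|\pi|$ be the number of its clusters and $\operatorname{cost}(\pi)$ the sum of their costs. Put
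$$C_k(P)=\min_{|\pi|\le k}\operatorname{cost}(\pi),\qquad F_\lambda(P)=\min_\pi\big\{\operatorname{cost}(\pi)+\lambda|\pi|\big\}.$$
The restricted version with $z=1$ is the problem of the Introduction.

Fix a probability density $\rho\le M$ on the unit square, and let $P_n$ consist of $n$ independent points with density $\rho$. In proofs we dilate the square by $\sqrt n$, which multiplies costs by $n^{z/2}$. Let $X_k$ be the first $k$ points of an independent sequence with the dilated density, so that $X_n=\sqrt nP_n$. Let $\Pi=X_N$, where $N$ is an independent Poisson variable of mean $n$. Then $\Pi$ is a Poisson process of intensity $\rho(x/\sqrt n)\le M$. Finally, $\Pi_{t,\ell}$ denotes a Poisson process of constant intensity $t$ on $[0,\ell)^2$.

**Theorem 2** There is a function $f$ such that $F_\lambda(\Pi)/n$ and $F_\lambda(X_n)/n$ converge in probability to $f(\lambda)$, uniformly for bounded $\lambda\ge0$. On $(0,\infty)$, $f$ is continuously differentiable and $f'$ decreases strictly from 1 to 0.

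We need three Lemmas.

**Lemma 1** Let $\Lambda>0$, let $0\le\varphi(k+1)-\varphi(k)\le\Lambda$ for all $k$, and put $\Phi(P)=\min_\pi\{\operatorname{cost}(\pi)+\varphi(|\pi|)\}$.

(a) In a minimizing partition every point is within $\Lambda^{1/z}$ of its median. Hence all clusters have diameter at most $D=2\Lambda^{1/z}$.

(b) $\Phi$ is $b$-Lipschitz, with $b=36z2^{z-1}\Lambda$.

The same holds if each cluster is required to lie in one part of a fixed subdivision of the plane.

**Proof** A point violating (a) could profitably be made a singleton. For (b), adding a point $p$ as a singleton shows that $\Phi(P\cup\{p\})\le\Phi(P)+\Lambda$.

Conversely, take a minimizing partition of $P\cup\{p\}$ and delete $p$ from its cluster $A$. This costs nothing unless we are in the restricted version, $p$ is the median of $A$, and $A\ne\{p\}$. In that case put $p$ at the origin, and move the median to the nearest other point of $A$, at distance $\delta$. The cost rises by at most
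$$z2^{z-1}\delta\sum_{x\in A\setminus\{p\}}|x|^{z-1}.$$

To bound this sum, divide $A\setminus\{p\}$ among twelve sectors of angle $30^\circ$. Let $T$ be the set of points in one nonempty sector, and let $y$ be its point nearest the origin. For $x\in T$,
$$|x-y|\le|x|-|y|+2|y|\sin15^\circ\le|x|-\delta/3 .$$
So making $T$ a cluster of its own would save at least $(\delta/3)\sum_T|x|^{z-1}$. By minimality this is at most $\Lambda$. Summing over the sectors gives (b).

No step merges clusters, so the last assertion follows too. $\square$

For a square $B$, let $\partial(P,B)$ be the number of points of $P$ within distance $D$ of the boundary of $B$. Suppose the clusters of a partition have diameter at most $D$, and break into singletons those that meet both $B$ and its complement. This does not raise the cost, and it adds at most $\partial(P,B)$ clusters. Thus, for $\lambda\le\Lambda$,
$$0\le F_\lambda(P\cap B)+F_\lambda(P\setminus B)-F_\lambda(P)\le\Lambda\,\partial(P,B).\tag{4}$$

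Call the squares of the grid $\ell\mathbb Z^2$ *blocks*, and put $S_{\lambda,\ell}(P)=\sum_BF_\lambda(P\cap B)$, summed over blocks. In the same way,
$$0\le S_{\lambda,\ell}(P)-F_\lambda(P)\le\Lambda\sum_B\partial(P,B).\tag{5}$$
For $P=\Pi$ or $X_n$, the right side has expectation $O(n/\ell)$ for large $n$, with a constant independent of $\ell\ge1$.

**Lemma 2** Fix $\ell$. Let $g,h$ be translation-invariant measurable functions of point sets, both $O(|P|)$. Then
$$\frac1n\sum_B\mathbb E\,g(\Pi\cap B)\to\frac1{\ell^2}\int\mathbb E\,g(\Pi_{\rho(x),\ell})\,dx,$$
and the same holds with $\operatorname{Cov}(g,h)$ in place of $\mathbb Eg$.

**Proof** Let $t_B$ be the mean intensity on $B$, and let $\varepsilon_B=\int_B|\rho(x/\sqrt n)-t_B|\,dx$. Averages of $\rho$ over grids of vanishing mesh converge to $\rho$ in $L^1$, so $\sum_B\varepsilon_B=o(n)$.

We can couple $\Pi\cap B$ with a translate of $\Pi_{t_B,\ell}$ so that they differ with probability at most $\varepsilon_B$. All moments of $g$ and $h$ are bounded uniformly in $B$ and $n$. By the Cauchy–Schwarz inequality, the substitution therefore changes the sums by $o(n)$. The resulting expectations and covariances are continuous functions of $t_B\in[0,M]$, and bounded convergence finishes the proof. $\square$

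Join two points whenever their distance is at most $D$. An *isolated pair* is a two-point component of this graph. Its *value* is its cost as a single cluster.

**Lemma 3** For every interval $I\subseteq(0,2\Lambda)$ of positive length there is $c_I>0$ such that, with probability $1-o(1)$, both $\Pi$ and $X_n$ have at least $c_In$ isolated pairs with value in $I$.

**Proof** Two points at distance $r$ have value $r^z$ or $2^{1-z}r^z$, according to the version. So the displacements giving a value in $I$ form an annulus $U$ of outer radius at most $D$. By the Mecke formula [LP], the expected number of such isolated pairs in $\Pi$ is at least
$$\tfrac12e^{-2\pi MD^2}\int_U\!\int\rho\Big(\frac x{\sqrt n}\Big)\rho\Big(\frac{x+u}{\sqrt n}\Big)dx\,du .$$
The double integral is asymptotic to $n|U|\int\rho^2$.

A new point is adjacent to at most six components, so the count is 6-Lipschitz. Now use (1) and $\mathbb E|N-n|\le\sqrt n$. $\square$

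**Proof of Theorem 2** Here $\Lambda$ may be any bound on the fees under consideration.

*Existence.* Put $\psi_\ell(\lambda,t)=\mathbb EF_\lambda(\Pi_{t,\ell})/\ell^2$. If $L$ is a multiple of $\ell$, then (5) gives $|\psi_L-\psi_\ell|=O(1/\ell)$, uniformly for bounded $\lambda$ and $t$. So $\psi_\ell$ converges to a limit $\psi$ along the integers. By Lemma 1(b) it also converges along real $\ell$. By (5) and Lemma 2,
$$\mathbb EF_\lambda(\Pi)/n\to f(\lambda):=\int\psi(\lambda,\rho(x))\,dx .$$
Convergence in probability follows from Lemma 1(b) and (1). It is uniform on bounded intervals because $F_\lambda(P)$ is $|P|$-Lipschitz in $\lambda$.

*Strict concavity.* For $\lambda\le\Lambda$, $F_\lambda$ is a sum over the components of our graph, and each term is concave in $\lambda$. An isolated pair of value $v$ contributes $\lambda+\min(\lambda,v)$. If $v$ lies in the middle half of $[\lambda_1,\lambda_2]$, this function exceeds its chord at the midpoint by at least $(\lambda_2-\lambda_1)/8$. By Lemma 3, $f$ is strictly concave.

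A point with no neighbor within $2\lambda^{1/z}$ is a singleton in any minimizer. Hence
$$\lambda e^{-4\pi M\lambda^{2/z}}\le f(\lambda)\le\lambda,$$
and the slope of $f$ at 0 is 1. Using blocks as clusters gives $f(\lambda)\le\lambda/\ell^2+(\sqrt2\ell)^z$ for every $\ell$. Since $f$ is nondecreasing, its slope at infinity is 0.

*Differentiability.* Let $\ell=\ell_m$, let $L$ be a multiple of $\ell$, and consider $H=F_\lambda-S_{\lambda,\ell}$ on $\Pi_{t,L}$. For a box $B$, apply (4) both to the whole set and to its part in the block containing $B$. The terms $F_\lambda(P\cap B)$ cancel, so $H(P)$ is within $\Lambda\partial(P,B)$ of a function of $P\setminus B$.

Every hybrid lies in the union of two copies of the process. So $\mathbb E\operatorname{osc}_BH=O(m^j)$ at level $j$, with a constant independent of $m$. Theorem 1 gives $\operatorname{Var}H=O(m^{-2/3}L^2)$, uniformly for bounded $t$.

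Differentiating the Poisson weights, we obtain
$$\Big|\frac{\partial\psi_L}{\partial t}-\frac{\partial\psi_{\ell_m}}{\partial t}\Big|=\frac{|\operatorname{Cov}(H,|\Pi_{t,L}|)|}{tL^2}=O\big(m^{-1/3}t^{-1/2}\big).$$
Taking $L=\ell_m\ell_{m'}$ shows that the continuous functions $\partial\psi_{\ell_m}/\partial t$ converge locally uniformly in $t>0$. So $\psi$ is continuously differentiable in $t$.

Dilation by $\sqrt t$ gives
$$\psi(\lambda,t)=t^{1-z/2}\,\psi(\lambda t^{z/2},1).$$
Hence $\psi$ is also continuously differentiable in $\lambda>0$. That derivative lies in $[0,t]$, so we may differentiate under the integral defining $f$. $\square$

## 4. The Value of One More Median

From now on $K=K(n)$ satisfies $K/n\to\alpha\in(0,1)$. By Theorem 2, $f(\lambda)-\alpha\lambda$ has a unique maximizer $\lambda_\alpha>0$, given by $f'(\lambda_\alpha)=\alpha$. Let $\beta(\alpha)$ be the maximum.

**Theorem 3** The function $\beta$ is continuously differentiable and strictly convex on $(0,1)$. If $K/n\to\alpha\in(0,1)$, then in probability
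$$n^{z/2-1}C_K(P_n)\to\beta(\alpha),\qquad n^{z/2}\big(C_K(P_n)-C_{K+1}(P_n)\big)\to-\beta'(\alpha).$$

We treat the partition heuristic at the same time. Divide the square into $Q=q^2$ equal half-open squares, called *districts*, where $Q=o(n)$. A partition is *separable* if each cluster lies in one district. Let $C_k^Q$ be the least cost of a separable partition with at most $k$ clusters. Thus $C^1_k=C_k$, while $C^Q_K$ with $Q\sim n/\log n$ is the quantity minimized by the heuristic of [Pa].

The first Lemma adapts the exchange argument of [Pa, Lemma 1].

**Lemma 4** There is $\Lambda=\Lambda(\alpha,z)$ such that, for large $n$, every set of at most $2n$ points in the dilated square satisfies $C^Q_k-C^Q_{k+1}\le\Lambda$ for all $k\ge\alpha n/2$.

**Proof** Since $q=o(\sqrt n)$, we can refine the districts into $g^2$ equal cells with $\alpha n/8\le g^2<\alpha n/4$. The cells have diameter $O(1)$. Using them as clusters gives $C^Q_{k+1}=O(n)$.

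Take an optimal partition for $C^Q_{k+1}$. We may assume it has $k+1$ clusters, since otherwise the difference is 0. At least half of the clusters have size and cost at most four times the respective averages, which are $O(1)$. Two of these have their medians in the same cell, and merging them costs $O(1)$. $\square$

Fix such a $\Lambda$, enlarged so that $\Lambda\ge\max(1,\lambda_\alpha)$. This fixes $D$ and $b$. Define
$$\Gamma^Q(P)=\min_{\pi\text{ separable}}\big\{\operatorname{cost}(\pi)+\Lambda(|\pi|-K)_+\big\}.$$
By Lemma 1, $\Gamma^Q$ is $b$-Lipschitz. By Lemma 4, $\Gamma^Q(P)=C^Q_K(P)$ when $|P|\le2n$ and $n$ is large. In that case Lemma 1(a) applies to every optimal partition for $C_K^Q$.

**Lemma 5** Let $P$ be $\Pi$ or $X_n$. Then, in probability, $C_K^Q(P)/n\to\beta(\alpha)$, and for each fixed integer $j$,
$$C^Q_{K+j}(P)-C^Q_K(P)\to-j\lambda_\alpha .$$

**Proof** Isolated pairs let us buy or sell medians at almost a single price $p$. We first define $p$, and then show that it is close to $\lambda_\alpha$.

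Only $o(n)$ points, in expectation, lie within distance $D$ of a district boundary. We ignore isolated pairs that straddle such a boundary.

Fix $\eta\in(0,1)$ and a block side $\ell\ge1$. There is $c=c(\eta)>0$ such that the following hold with probability $1-o(1)$:

- $K<|P|\le2n$.
- Every subinterval of $(0,2\Lambda)$ of length $\eta$ contains the values of at least $cn$ isolated pairs. (Apply Lemma 3 to finitely many shorter intervals.)
- No block, together with its $D$-neighborhood, contains more than $\sqrt n$ points.

Let $\pi$ be optimal for $C^Q_K(P)$. It has exactly $K$ clusters, because otherwise a cluster could profitably be split. Each isolated pair is either *joined*, forming one cluster, or *split* into two singletons.

Let $p$ be the largest value of a joined pair, or 0 if there is none. Note that $p$ does not depend on $\eta$ or $\ell$. Lemma 4 gives $p\le\Lambda$. Pairs of value above $p$ are split. Pairs of value below $p$ are joined, since otherwise an exchange would improve $\pi$.

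This permits the following *trade*, for any integer $j$ with $|j|\le\sqrt n$. If $j>0$, split $j$ pairs with values in $(p-\eta,p)$, or do nothing if $p<\eta$. If $j<0$, join $|j|$ pairs with values in $(p,p+\eta)$. The trade raises the number of clusters by at most $j$, and the cost by at most $-jp+\eta|j|$. It can avoid any prescribed $\sqrt n$ pairs. In particular,
$$C^Q_{K+j}\le C^Q_K-jp+\eta|j|.\tag{6}$$

Now let $B$ be a block contained in a district, and let $\pi_B$ consist of the clusters of $\pi$ contained in $B$. Remove all clusters that meet $B$. Insert a minimizing partition $\pi'$ for $F_p(P\cap B)$, and make singletons of the points left over. The number of clusters changes by an integer $i$ with
$$i\le|\pi'|-|\pi_B|+\partial(P,B),\qquad |i|\le\min\{\sqrt n,\ |P\cap B|+\partial(P,B)\}.$$
Restore the budget by a trade with $j=-i$, using pairs that do not meet $B$. The optimality of $\pi$ gives
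$$0\le\operatorname{cost}(\pi')-\operatorname{cost}(\pi_B)+ip+\eta|i|,$$
and therefore
$$\operatorname{cost}(\pi_B)+p|\pi_B|\le F_p(P\cap B)+(\Lambda+1)\,\partial(P,B)+\eta|P\cap B|.$$

Sum this over the blocks contained in districts. A point whose cluster is omitted from the sum lies within $D$ of a block boundary, or in one of the $o(n)$ remaining blocks. By Lemma 1(a), each such point contributes at most $2\Lambda$ to $\operatorname{cost}(\pi)+p|\pi|$. With (5), we obtain
$$C^Q_K+pK\le F_p(P)+2\eta n+R,$$
where $R\ge0$ and $\mathbb ER=O(n/\ell)+o(n)$.

Also $F_{\lambda_\alpha}(P)\le C^Q_K+\lambda_\alpha K$ by definition. Since $\eta$ and $\ell$ are arbitrary, Theorem 2 yields
$$\beta(\alpha)-o(1)\le C^Q_K/n\le f(p)-\alpha p+o(1),$$
with error terms tending to 0 in probability. As $\lambda_\alpha$ is the unique maximizer, $C^Q_K/n\to\beta(\alpha)$ and $p\to\lambda_\alpha$.

Now (6) gives the required upper bound on $C^Q_{K+j}-C^Q_K$. For the lower bound, apply the upper bound to the sequence $K+j$ and the increment $-j$. $\square$

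**Proof of Theorem 3** By Theorem 2, $\alpha\mapsto\lambda_\alpha$ is continuous and strictly decreasing. The convex function $\beta$ has subgradient $-\lambda_\alpha$ at each $\alpha$, so $\beta'(\alpha)=-\lambda_\alpha$. This proves the first assertion. The limits are Lemma 5 with $Q=1$ and $P=X_n$. $\square$

## 5. The Limit Law and the Partition Heuristic

We can now state the main results. In both, $z\ge1$, the version is restricted or free, $\rho$ is a bounded density on the unit square, and $K/n\to\alpha\in(0,1)$.

**Theorem 4** There is $\sigma^2\in(0,\infty)$, depending only on $\alpha,\rho,z$ and the version, such that $n^{z-1}\operatorname{Var}C_K(P_n)\to\sigma^2$ and
$$n^{(z-1)/2}\big(C_K(P_n)-\mathbb EC_K(P_n)\big)\Longrightarrow\mathcal N(0,\sigma^2).$$

**Theorem 5** If the number of districts is $Q=o(n)$, then
$$n^{z-1}\operatorname{Var}\big(C^Q_K(P_n)-C_K(P_n)\big)\to0 .$$

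Write $\lambda=\lambda_\alpha$ and $S_m=S_{\lambda,\ell_m}$. Both theorems rest on the following approximation by a sum of independent terms.

**Lemma 6** If $Q=o(n)$, then, with a constant independent of $m$,
$$\limsup_{n\to\infty}\frac1n\operatorname{Var}\big(\Gamma^Q(\Pi)-S_m(\Pi)\big)=O(m^{-2/3}).$$

**Proof** Fix $m$. We apply Theorem 1 to the $2b$-Lipschitz function $H=\Gamma^Q-S_m$. Let $W$ be the union of the blocks of side $\ell_m$ that meet the dilated square, so that $|W|=n+o(n)$.

For a sequence $T_n$, call $P$ *regular* if $|P|\le2n$ and
$$|C^Q_{K+i}(P)-C^Q_K(P)+i\lambda|\le1\qquad\text{for all }|i|\le T_n .$$
By Lemma 5 we can choose $T_n\to\infty$ so slowly that $\Pi$ is regular with probability $1-o(1)$.

Let $B$ be a box of level $j\ge1$, and put
$$u=\partial(\Pi\cup\Pi',B),\qquad T=u+|(\Pi\cup\Pi')\cap B|.$$
Then $\mathbb Eu=O(m^j)$, with a constant independent of $m$. Also $\mathbb ET^2$ is bounded uniformly in $B$ and $n$, and we always have $\operatorname{osc}_BH\le2bT$.

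Suppose that $B$ lies in a district, that $T\le T_n$, and that all $B$-hybrids are regular. Let $P,P'$ be two hybrids. Take an optimal partition for $C^Q_K(P)$, and break into singletons the clusters that cross the boundary of $B$. The result has at most $K+u$ clusters. If $k$ of them lie in $B$, their cost is at least $F_\lambda(P\cap B)-\lambda k$.

Replace these $k$ clusters by a minimizing partition for $F_\lambda(P'\cap B)$, with $k'$ clusters. Put
$$i=u+k'-k,\qquad \Delta=F_\lambda(P'\cap B)-F_\lambda(P\cap B).$$
We have constructed a separable partition of $P'$ which shows that
$$C^Q_{K+i}(P')\le C^Q_K(P)+\Delta-\lambda(k'-k).$$
Since $|i|\le T$ and $P'$ is regular,
$$\Gamma^Q(P')-\Gamma^Q(P)\le\Delta+\lambda u+1 .$$
On the other hand, (4) applied in the block containing $B$ gives $S_m(P')-S_m(P)\ge\Delta-\Lambda u$. Subtracting, we find $\operatorname{osc}_BH\le2\Lambda u+1$.

Each of the $J$ hybrids is distributed as $\Pi$. So the probability that $T>T_n$ or that some hybrid is irregular tends to 0, uniformly in $B$. By the Cauchy–Schwarz inequality, this event contributes $o(1)$ to $\mathbb E\operatorname{osc}_BH$. The boxes not contained in a district form a fraction $o(1)$ of each level, and for them we use the bound $2bT$.

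Thus, for large $n$, the hypothesis of Theorem 1 holds with $A$ independent of $m$. $\square$

**Proof of Theorem 4** Take $Q=1$ and write $\Gamma=\Gamma^1$.

*The Poisson sample.* For fixed $m$, the vector $(S_m(\Pi),N)$ is a sum of independent block contributions with uniformly bounded moments. By Lemma 2, its covariance matrix divided by $n$ has a limit $\Sigma_m$. After centering and division by $\sqrt n$, the vector converges to $\mathcal N(0,\Sigma_m)$.

Put
$$(U_n,Z_n)=n^{-1/2}\big(\Gamma(\Pi)-\mathbb E\Gamma(\Pi),\ N-n\big).$$
By Lemma 6, this is asymptotically within $O(m^{-1/3})$ in $L^2$ of the normalized block sum. Hence $\Sigma_m$ converges to a matrix $\Sigma$, and $(U_n,Z_n)\Rightarrow(U,Z)\sim\mathcal N(0,\Sigma)$. Here $\operatorname{Var}Z=1$. Define
$$\sigma^2=\min_a\operatorname{Var}(U-aZ).$$

*A fixed number of points.* The variable $Y_n=(\Gamma(X_n)-\mathbb E\Gamma(\Pi))/\sqrt n$ is independent of $N$, and $|Y_n-U_n|\le b|Z_n|$. So for a bounded 1-Lipschitz function $h$ on the line and $\delta>0$,
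$$\big|\mathbb Eh(Y_n)-\mathbb E[\,h(U_n)\mid|Z_n|\le\delta\,]\big|\le b\delta .$$
Letting $n\to\infty$ and then $\delta\to0$ gives $Y_n\Rightarrow\mathcal N(0,\sigma^2)$.

By the bounded differences inequality, $Y_n-\mathbb EY_n$ has uniformly sub-Gaussian tails. Together with the convergence in law, this gives $\mathbb EY_n\to0$ and $\operatorname{Var}Y_n\to\sigma^2$. Since $\Gamma(X_n)=n^{z/2}C_K(P_n)$, it remains to show that $\sigma>0$.

*Positivity.* Let $\ell=\ell_m$, and place $\lfloor\ell/4D\rfloor^2$ disjoint cells of side $4D$ in $[0,\ell)^2$. Fix $r>0$ with $(2r)^z<\lambda$. Call a cell *special* if it contains exactly two points of $\Pi_{t,\ell}$, both within $r$ of its center. This has probability
$$\theta(t)=\tfrac12(\pi r^2t)^2e^{-16D^2t}.$$
The two points form an isolated pair of value $v<\lambda$, and so contribute exactly $\lambda+v$ to $F_\lambda$.

Condition on which cells are special and on all points outside those cells. This fixes $|\Pi_{t,\ell}|$. It leaves the values of the special pairs independent, with a common variance $v_0>0$ that does not depend on $t$. So, for every $a$,
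$$\operatorname{Var}\big(F_\lambda(\Pi_{t,\ell})-a|\Pi_{t,\ell}|\big)\ge v_0\lfloor\ell/4D\rfloor^2\,\theta(t).$$
Apply Lemma 2 and let $m\to\infty$. We obtain
$$\sigma^2\ge\frac{v_0}{16D^2}\int\theta(\rho(x))\,dx>0.\qquad\square$$

**Proof of Theorem 5** Let $G=\Gamma^Q-\Gamma^1$. Lemma 6 approximates both terms by the same sum $S_m$, for every $m$. Hence $\operatorname{Var}G(\Pi)=o(n)$. Now
$$\operatorname{Var}G(\Pi)\ge\sum_k\Pr(N=k)\operatorname{Var}G(X_k).$$
For fixed $\delta>0$, the probability that $|N-n|\le\delta\sqrt n$ is bounded away from 0. So $\operatorname{Var}G(X_k)=o(n)$ for some $k=k(n)$ in this range. Since $|G(X_n)-G(X_k)|\le2b\delta\sqrt n$ and $\delta$ is arbitrary, $\operatorname{Var}G(X_n)=o(n)$. $\square$

Return to the original problem, the restricted version with $z=1$, and take $Q\sim n/\log n$. The algorithm of [Pa] computes $C^Q_K$ by exhaustive search in each district and dynamic programming across districts. If a district contains $\nu$ points, then $\mathbb E2^\nu\le e^{Mn/Q}$. So the expected running time is polynomial for every bounded density.

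**Corollary** Under these assumptions, with $K/n\to\alpha\in(0,1)$:

(a) Given two independent instances, the one with the smaller value of $C_K^Q$ has the smaller optimum, with probability $1-o(1)$.

(b) Let $a_n=\mathbb E(C_K^Q-C_K)$. Uniformly over deterministic thresholds $L$, the questions "Is $C_K\le L$?" and "Is $C_K^Q\le L+a_n$?" have the same answer with probability $1-o(1)$.

**Proof** By Theorem 5, $C_K^Q-a_n-C_K\to0$ in probability. By Theorem 4, the probability that $C_K$ lies within $\varepsilon$ of a given number is at most $O(\varepsilon)+o(1)$, uniformly in that number. The same bound therefore holds for its distance from an independent copy. Let $\varepsilon\to0$. $\square$

Part (b) includes the thresholds within $O(1)$ of $\mathbb EC_K$, where both answers have substantial probability. It uses the number $a_n$ as advice, and we do not know how to compute $a_n$ efficiently. Part (a) needs no advice.

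## 6. Discussion

The proof uses blocks whose side is doubly exponential in $m^2$, so it gives no useful rate of convergence. Nor does it give a closed form for $\sigma$. Three further questions remain open.

(a) *Sublinear growth of $K$.* Our constants deteriorate as $\alpha\to0$, and we prove nothing for $K=n^\epsilon$, the range of the honeycomb heuristic of [Pa]. There the optimum may choose among several orientations of the honeycomb, and the limit law need not be normal.

(b) *Higher dimensions.* Theorem 1 applies to our problem because the perimeter of a square has the same order as the square root of its area. In dimension three and above, the surface of a cube is too large for this argument.

(c) *The optimal medians.* We have shown that the fluctuation of the optimal cost is asymptotically a sum of local terms. We have not shown that the optimal medians are themselves locally determined. A strong enough statement of that kind might lead to an exact algorithm with polynomial expected running time.
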